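# Sharp exponents in POD error estimates for linear-quadratic optimal control problems with one actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** For POD bases built from the optimal state, the optimal adjoint and their time derivatives, the analysis of Hinze and Volkwein bounds the control error by $C\Lambda^{1/2}$, where $\Lambda$ is the sum of the neglected eigenvalues. We determine how far this can be improved for symmetric parabolic problems with a scalar control. Suppose that the actuator is distributed and stationary, that the initial state is zero, and that the optimal control lies in $H^1$ and does not vanish at $t=0$. Then the error is $O(\Lambda^{2/3})$. The exponent $2/3$ is optimal in this class, already for heat equations on three-dimensional cubes with smooth data. Continuing the state snapshots from the horizon $T$ to a time $\tau\le 2T$ raises the optimal exponent to $\frac12+\frac1\pi\arcsin\frac{\tau}{2T}$. If nonzero initial states or time-dependent actuators are admitted, no prescribed bound of order $o(\Lambda^{1/2})$ holds for all data.

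## 1. Introduction

The rank $\ell$ of a reduced model obtained by proper orthogonal decomposition (POD) is usually selected by means of the tail $\Lambda_\ell=\sum_{i>\ell}\lambda_i$ of the POD eigenvalues. It is therefore important to know which power of this tail governs the error.

For linear-quadratic parabolic control problems, Hinze and Volkwein [5] estimated the distance between the optimal control $\bar u$ and its POD approximation $\bar u^\ell$ by projection errors of the optimal state and adjoint. Their experiment with a scalar control favours the ensemble that contains both trajectories and their time derivatives. For this ensemble their argument gives, up to a term for the initial value,

$$\|\bar u-\bar u^\ell\|\le C\Lambda_\ell^{1/2};\tag{1.1}$$

see also [4] and [2, Section 4.2.3].

A scalar control sees only one linear functional of the adjoint at each time. One may thus hope that a duality argument doubles the exponent in (1.1). We show that it raises the exponent, but in general only to $2/3$. The reason is that a forward solve followed by a backward solve uses the semigroup up to time $2T$, whereas the snapshots end at time $T$.

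**Main result:** Consider $y_t+Ay=u(t)b$, $y(0)=0$, with $A$ self-adjoint and positive in $H$ and $b\in H$. Assume that $\bar u\in H^1(0,T)$, $\bar u(0)\ne0$, and that the optimal adjoint lies in $H^1(0,T;V)$. Take adjoint snapshots on $[0,T]$ and state snapshots on $[0,\tau]$, where $T\le\tau\le2T$. Then

$$\|\bar u-\bar u^\ell\|\le C\Lambda_\ell^{\theta_\tau},\qquad \theta_\tau=\frac12+\frac1\pi\arcsin\frac{\tau}{2T}\tag{1.2}$$

(Theorem 4.4). No larger exponent is valid for all such problems (Theorem 5.4 and Proposition 5.6). In particular, the optimal exponent for the ensemble of [5] is $\theta_T=2/3$, and it reaches $1$ only for $\tau=2T$.

Each counterexample is one fixed problem with smooth data, and the reduced spaces are its actual POD spaces. The space dimension matters. For $\tau=T$, the exponent $1$ holds for the heat equation on an interval, while every exponent above $2/3$ fails on all sufficiently large cubes in $\mathbb R^3$. We also show that (1.1) cannot be improved in the full generality of [5], even for scalar controls (Theorem 5.7). As in (1.1), all snapshots come from the exact optimal solution.

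We now mention related work. A posteriori bounds for the control are given in [11] and [7], and convergence of POD approximations uniformly in the forcing is studied in [8]. Primal-dual error bounds and representations for the optimal cost appear in [6, 7]. We know of no earlier a priori bound for the control with an exponent above $1/2$ in the setting of [5].

The arcsine in (1.2) is a harmonic measure. Brown and Grabovsky [3] proved that it is the sharp exponent for extrapolating completely monotone functions and Hardy functions. Lemmas 4.3 and 5.2 are variants of their upper and lower bounds. The first is vector-valued and has no logarithmic loss, and the second uses only frequencies from a prescribed spectrum. The main task on the side of lower bounds is to show that POD spaces can realize the worst extrapolation error and that it does not cancel in the control.

Section 2 states the control problem and Section 3 its POD approximation. The estimate (1.2) is proved in Section 4. Section 5 contains the examples.

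## 2. The linear-quadratic optimal control problem

We work in the framework of [5] with a scalar control. Let $V\subset H$ be real, separable, infinite-dimensional Hilbert spaces with dense and compact embedding, and let $\|\psi\|_H\le c_V\|\psi\|_V$. The inner product of $V$ defines a positive self-adjoint operator $A$ in $H$ through $\langle A\varphi,\psi\rangle_H=\langle\varphi,\psi\rangle_V$.

We denote the *distinct* eigenvalues of $A$ by $\mu_1<\mu_2<\dots$, fix corresponding eigenvectors $e_j$ with $\|e_j\|_H=1$, and put

$$\operatorname{gap}(A)=\limsup_{j\to\infty}\,(\mu_{j+1}-\mu_j).$$

A vector is called *smooth* if it belongs to $D(A^m)$ for all $m$. A function of time is called smooth if it belongs to $C^\infty([0,T];D(A^m))$ for all $m$.

Let $\mathcal U=L^2(0,T)$, and let $\mathcal U_{\sf ad}\subset\mathcal U$ be nonempty, closed and convex. The state is the weak solution of

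$$y_t+Ay=u(t)\,b,\qquad y(0)=y_0.\tag{2.1}$$

Except in Section 5.4, **the actuator $b\in H$ is independent of time and $y_0=0$**. Given $z_1\in L^2(0,T;H)$, $z_2\in H$, $\alpha_1,\alpha_2\ge0$ and $\sigma>0$, we consider

$$\min_{u\in\mathcal U_{\sf ad}}\ \hat J(u)=\frac{\alpha_1}2\int_0^T\|y-z_1\|_H^2\,dt+\frac{\alpha_2}2\|y(T)-z_2\|_H^2+\frac\sigma2\|u\|_{\mathcal U}^2.\tag{P}$$

We abbreviate

$$(y,\tilde y)_Z=\alpha_1\int_0^T\langle y,\tilde y\rangle_H\,dt+\alpha_2\langle y(T),\tilde y(T)\rangle_H .$$

In this form, the symbol $z$ stands for $z_1$ in the integral and for $z_2$ in the terminal term.

The gradient of $\hat J$ is $G(u)=\sigma u-\langle b,p\rangle_H$, where

$$-p_t+Ap=\alpha_1(z_1-y),\qquad p(T)=\alpha_2(z_2-y(T)).\tag{2.2}$$

The unique solution $\bar u$ of (P) is characterized by $\langle G(\bar u),u-\bar u\rangle_{\mathcal U}\ge0$ for all $u\in\mathcal U_{\sf ad}$. We write $\bar y$ and $\bar p$ for its state and adjoint.

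**Assumption 2.1.** *We have $\bar p\in H^1(0,T;V)$, $\bar u\in H^1(0,T)$ and $\bar u(0)\neq0$.*

**Remark 2.2.** The first condition is needed to define the ensemble. It implies the second if there are no constraints or constant box constraints, because $\bar u$ is then a pointwise truncation of $\langle b,\bar p\rangle_H/\sigma$. ◊

## 3. The POD Galerkin approximation

As in [5], we use continuous POD in the topology of $V$ and do not discretize time.

### 3.1. The snapshot ensemble

Fix $\tau\in[T,2T]$. We extend $\bar u$ to $[0,\tau]$ by the constant $\bar u(T)$ and continue $\bar y$ according to (2.1).

The impulse response $k(t)=e^{-tA}b$ satisfies $\|k\|^2_{L^2(0,\infty;V)}=\frac12\|b\|_H^2$. With $*$ denoting convolution over $(0,t)$, we have

$$\bar y=k*\bar u,\qquad \bar y_t=\bar u(0)\,k+k*\bar u'.\tag{3.1}$$

Hence $\bar y\in H^1(0,\tau;V)$ under Assumption 2.1.

The POD operator is $\mathcal R=\mathcal R_{\bar y}+\mathcal R_{\bar p}$, where the self-adjoint operators on the right are defined on $V$ by

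$$\langle\mathcal R_{\bar y}x,x\rangle_V=\|\langle x,\bar y\rangle_V\|^2_{H^1(0,\tau)},\qquad \langle\mathcal R_{\bar p}x,x\rangle_V=\|\langle x,\bar p\rangle_V\|^2_{H^1(0,T)}.$$

For $\tau=T$ this is the continuous version of the ensemble $\mathcal V_3$ in [5, Section 5.2].

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\mathcal R$, and let $V^\ell$ be spanned by the first $\ell$ eigenvectors. We denote the $V$-orthogonal projection onto $V^\ell$ by $P$ and set $Q=I-P$. Then

$$\Lambda_\ell:=\sum_{i>\ell}\lambda_i=\|Q\bar y\|^2_{H^1(0,\tau;V)}+\|Q\bar p\|^2_{H^1(0,T;V)}.\tag{3.2}$$

### 3.2. The reduced problem

The reduced state $y^\ell(t)\in V^\ell$ solves

$$\langle y^\ell_t,\psi\rangle_H+\langle y^\ell,\psi\rangle_V=u\,\langle b,\psi\rangle_H,\qquad\langle y^\ell(0)-y_0,\psi\rangle_H=0\qquad(\psi\in V^\ell).$$

Replacing $y$ by $y^\ell$ in (P) gives a problem with solution $\bar u^\ell$ and gradient $G^\ell(u)=\sigma u-\langle b,p^\ell\rangle_H$. Here $p^\ell$ is the Galerkin solution of (2.2) with $y^\ell$ in place of $y$. The Hessian $\mathcal H^\ell$ of the reduced cost satisfies $\mathcal H^\ell\ge\sigma I$. By the energy estimate it is bounded independently of $V^\ell$.

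Adding the two variational inequalities, as in [5, Theorem 4.7], yields

$$\sigma\|\bar u-\bar u^\ell\|_{\mathcal U}\le\|G(\bar u)-G^\ell(\bar u)\|_{\mathcal U}.\tag{3.3}$$

If $\mathcal U_{\sf ad}=\mathcal U$, then $G(\bar u)=0$, and there is a converse (compare [7, Corollary 6]):

$$G^\ell(\bar u)=\mathcal H^\ell(\bar u-\bar u^\ell),\qquad\|G^\ell(\bar u)\|_{\mathcal U}\le C\|\bar u-\bar u^\ell\|_{\mathcal U}.\tag{3.4}$$

## 4. Improved POD error estimates

Throughout this section Assumption 2.1 holds. Constants $C$ may depend on the problem but not on $\ell$.

Let $k^\ell$ be the Galerkin solution with $u=0$ and initial value $b$. The control-to-state maps are $\mathcal Sv=k*v$ and $\mathcal S^\ell v=k^\ell*v$. We put

$$\mathcal E=\mathcal S-\mathcal S^\ell,\qquad\varepsilon(t)=\|Qk\|_{L^2(0,t;V)}.$$

The first lemma shows that the tail controls the state error for every input.

**Lemma 4.1.** *For all $v\in\mathcal U$,*

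$$\varepsilon(\tau)+\|(\mathcal E\bar u)_t\|_{L^2(0,T;H)}\le C\Lambda_\ell^{1/2},$$

$$\|\mathcal Ev\|_{C([0,T];H)}+\|Q\mathcal Sv\|_{L^2(0,T;V)}\le C\Lambda_\ell^{1/2}\|v\|_{\mathcal U}.$$

*Proof.* Choose $\lambda>0$ with $\int_0^\tau e^{-\lambda t}|\bar u'|\,dt\le|\bar u(0)|/2$. Apply $Q$ to the second identity in (3.1) and multiply by $e^{-\lambda t}$. Young's convolution inequality gives

$$\tfrac12|\bar u(0)|\,e^{-\lambda\tau}\varepsilon(\tau)\le\|Q\bar y_t\|_{L^2(0,\tau;V)}\le\Lambda_\ell^{1/2}.$$

Next let $d=k-k^\ell$. Following a classical device (compare [1]), we integrate the error equation in time:

$$\langle d(t),\psi\rangle_H+\Big\langle\int_0^td(s)\,ds,\psi\Big\rangle_V=0\qquad(\psi\in V^\ell).$$

The choice $\psi=Pd(t)$ gives

$$\int_0^T\langle d,Pd\rangle_H\,dt=-\frac12\Big\|\int_0^TPd\,dt\Big\|_V^2\le0.$$

Since $d=Pd+Qk$, it follows that $\|d\|_{L^2(0,T;H)}\le c_V\varepsilon(T)$. The remaining bounds now follow from $\mathcal Ev=d*v$, $Q\mathcal Sv=(Qk)*v$ and $(\mathcal E\bar u)_t=\bar u(0)d+d*\bar u'$. ☐

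We can now isolate the only part of the gradient error that may be larger than $C\Lambda_\ell$.

**Lemma 4.2.** *For all $v\in\mathcal U$,*

$$\big|\langle G(\bar u)-G^\ell(\bar u),v\rangle_{\mathcal U}-(\mathcal E\bar u,\mathcal Sv)_Z\big|\le C\Lambda_\ell\|v\|_{\mathcal U},\tag{4.1}$$

$$|(\mathcal E\bar u,\mathcal Sv)_Z|\le C\Lambda_\ell^{1/2}\Big(\int_T^{2T}\varepsilon(t)^2\,dt\Big)^{1/2}\|v\|_{\mathcal U}.\tag{4.2}$$

*Proof.* For $r=(r_1,r_2)\in L^2(0,T;H)\times H$, let $q$ solve $-q_t+Aq=\alpha_1r_1$, $q(T)=\alpha_2r_2$. For $u\in\mathcal U$ we have $\mathcal Eu\in H^1(0,T;H)$ and $(\mathcal Eu)(0)=0$. Integration by parts and Galerkin orthogonality against $Pq$ give

$$(r,\mathcal Eu)_Z=\int_0^T\langle(\mathcal Eu)_t,Qq\rangle_H+\langle Q\mathcal Su,Qq\rangle_V\,dt.\tag{4.3}$$

From the definition of the two cost functionals,

$$\langle G(\bar u)-G^\ell(\bar u),v\rangle_{\mathcal U}=(\mathcal E\bar u,\mathcal Sv)_Z-(\mathcal E\bar u,\mathcal Ev)_Z-(z-\bar y,\mathcal Ev)_Z.$$

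By Lemma 4.1 the second term is bounded by $C\Lambda_\ell\|v\|_{\mathcal U}$. For the third term we use (4.3) with $q=\bar p$ and integrate by parts again:

$$(z-\bar y,\mathcal Ev)_Z=\langle(\mathcal Ev)(T),Q\bar p(T)\rangle_H+\int_0^T\langle Q\mathcal Sv,Q\bar p\rangle_V-\langle\mathcal Ev,Q\bar p_t\rangle_H\,dt.$$

Lemma 4.1 and (3.2) give the same bound for this term, which proves (4.1).

For (4.2) we apply (4.3) with $u=\bar u$ and

$$q(t)=\alpha_1\int_t^Te^{-(s-t)A}(\mathcal Sv)(s)\,ds+\alpha_2e^{-(T-t)A}(\mathcal Sv)(T).$$

For $t\le s\le T$ we have

$$e^{-(s-t)A}(\mathcal Sv)(s)=\int_0^sk(2s-t-s')\,v(s')\,ds',$$

and the argument of $k$ lies in $[0,2T-t]$. Therefore $\|Qq(t)\|_V\le(\alpha_1T+\alpha_2)\,\varepsilon(2T-t)\|v\|_{\mathcal U}$. Together with Lemma 4.1 this proves (4.2). ☐

It remains to estimate $\varepsilon$ beyond the snapshot window.

**Lemma 4.3.** *With $\gamma=\frac2\pi\arcsin\frac\tau{2T}$,*

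$$\int_T^{2T}\varepsilon(t)^2\,dt\le25\,T\,\|b\|_H^{2-2\gamma}\,\varepsilon(\tau)^{2\gamma}.$$

*Proof.* For fixed $Q$ both sides are homogeneous in $b$, so let $\|b\|_H=1$. If $\varepsilon(\tau)>1/e$, the claim follows from $\varepsilon^2\le\frac12$. Otherwise it suffices to bound the integral by $25Te^{-2\gamma L}$ for every $L\ge1$ with $\varepsilon(\tau)\le e^{-L}$.

For $\operatorname{Re}\zeta>0$ define $\Phi(\zeta)$ in the complexification of $L^2(0,1;V)$ by

$$\Phi(\zeta)(s)=\zeta^{1/2}Qe^{-s\zeta A}b.$$

This function is holomorphic, and $\|\Phi(t)\|=\varepsilon(t)$ for $t>0$. The eigenfunction expansion gives $\|\Phi(\zeta)\|^2\le|\zeta|/(2\operatorname{Re}\zeta)$.

Put $r=1+1/L$. Since $\cos\frac\pi{2r}\ge\frac1{L+1}$, the function $\Phi(\zeta^{1/r})$ is bounded by $\sqrt L$ in the right half-plane. On the slit $(0,\tau^r]$ it is bounded by $e^{-L}$.

In the right half-plane slit along $(0,c]$, the harmonic measure of the slit at a point $x>c$ is $\frac2\pi\arcsin\frac cx$. Indeed, $(\zeta^2-c^2)^{1/2}$ maps this domain onto the right half-plane and the two sides of the slit onto $(-ic,ic)$.

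The two-constants theorem [9, Section 4.3] states that a subharmonic function bounded by $\log K$ in a domain, and by $\log K'\le\log K$ on a boundary set of harmonic measure $h$, is at most $h\log K'+(1-h)\log K$. Applied to $\log\|\Phi(\zeta^{1/r})\|$, it gives

$$\varepsilon(t)\le\sqrt L\,\exp\Big(-\frac{2L}\pi\arcsin\big((\tau/t)^r\big)\Big)\qquad(\tau<t\le2T).$$

We have $y|\log y|\le1-y\le\sqrt{1-y^2}$ on $(0,1)$. Hence $|\partial_r\arcsin(x^r)|\le1$ for $0<x<1$ and $r\ge1$, and so

$$\arcsin\big((\tau/t)^r\big)\ge\arcsin\frac\tau t-\frac1L\ge\arcsin\frac\tau{2T}+\frac{2T-t}{4T}-\frac1L.$$

It follows that

$$\varepsilon(t)^2\le e^2L\,e^{-2\gamma L}e^{-L(2T-t)/(\pi T)}.$$

The integral over $(\tau,2T)$ is thus at most $\pi e^2Te^{-2\gamma L}$. The integral over $(T,\tau)$ is at most $Te^{-2L}$. Since $1+\pi e^2<25$, the claim follows. ☐

**Theorem 4.4.** *Let $y_0=0$, let $b\in H$ be independent of time, and let Assumption 2.1 hold. For $T\le\tau\le2T$ there is a constant $C$ such that*

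$$\|\bar u-\bar u^\ell\|_{\mathcal U}\le C\Lambda_\ell^{\theta_\tau}\qquad\text{for all }\ell,$$

*with $\theta_\tau$ from (1.2). If in addition $\sum_j1/\mu_j<\infty$ and $\inf_j(\mu_{j+1}-\mu_j)>0$, then $\|\bar u-\bar u^\ell\|_{\mathcal U}\le C\Lambda_\ell$.*

*Proof.* By (3.3) and Lemmas 4.1–4.3, the error is at most $C(\Lambda_\ell+\Lambda_\ell^{(1+\gamma)/2})$. Since $\Lambda_\ell$ is bounded and $(1+\gamma)/2=\theta_\tau\le1$, the first claim follows.

Under the additional conditions, a theorem of Schwartz [10] states that the norms of $L^2(0,T)$ and $L^2(0,\infty)$ are equivalent on the span of the functions $e^{-\mu_jt}$. Each function $\langle Qk(\cdot),x\rangle_V$ lies in the $L^2(0,\infty)$-closure of this span. Summing over an orthonormal basis of $V$ gives $\varepsilon(2T)\le C\varepsilon(T)$. We use this in place of Lemma 4.3. ☐

The additional conditions hold, for instance, for the Dirichlet Laplacian on an interval.

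## 5. Examples showing sharpness

From now on $\mathcal U_{\sf ad}=\mathcal U$, and the parameters $\alpha_1>0$, $\alpha_2\ge0$, $\sigma>0$ are arbitrary but fixed. In Sections 5.1–5.3 the optimal control will be

$$u_*(t)=\cos\frac{\pi t}{2T}\quad(0\le t\le T),\qquad u_*(t)=0\quad(t>T).$$

We call $y=(e^{-\cdot A}b)*u_*$ the *response* of $b$. As in (3.1),

$$\|y\|_{H^1(0,\tau;V)}\le C_0\|b\|_H\tag{5.1}$$

with $C_0$ depending only on $T$.

### 5.1. Prescribing the POD spaces

We first show that the desired states can be used to prescribe $\mathcal R$ while keeping the optimal control fixed.

**Lemma 5.1.** *Let $b$ be smooth with $\langle b,e_1\rangle_H\ne0$, and let $y$ be its response. Let $Y_0=\operatorname{span}\{e_1\},Y_1,Y_2,\dots$ be nonzero, finite-dimensional, mutually $V$-orthogonal spaces whose closed sum contains every $y(t)$. Denote their $V$-orthogonal projections by $\Pi_n$. Suppose that $\rho_0>\rho_1>\dots>0$ satisfy the following conditions.*

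(i) *$\sum_n\rho_n^{-1}\|\Pi_ny\|^2_{H^1(0,\tau;V)}\le\frac12$.*

(ii) *There are $K_n\ge\dim(Y_0\oplus\dots\oplus Y_n)$ such that $Y_n\subset\operatorname{span}\{e_j:\mu_j\le K_n\}$ and $\rho_nK_n^m\to0$ for every $m$.*

*Then there are $s>0$, $c\ge0$ and smooth $z_1,z_2$ such that (P) with the actuator $sb$ has the optimal control $u_*$ and a smooth adjoint, and*

$$\mathcal R=c\,\Pi_0+s^2\sum_n\rho_n\Pi_n,\qquad\mathcal R_{\bar p}\ge\tfrac12\mathcal R.$$

*In particular, each $Y_0\oplus\dots\oplus Y_n$ is the unique POD space of its dimension.*

*Proof.* Put $R_0=\sum\rho_n\Pi_n$. We have

$$\|\langle x,y\rangle_V\|_{H^1(0,\tau)}\le\sum_n\|\Pi_nx\|_V\|\Pi_ny\|_{H^1(0,\tau;V)}.$$

By (i) and the Cauchy–Schwarz inequality, $\mathcal R_y\le\frac12R_0$. Define

$$R=c\,\Pi_0+s^2R_0,\qquad D=R-s^2\mathcal R_y,\qquad x_0=sA^{-1}b.$$

Then $\frac12R\le D\le R$, and

$$\langle Dx_0,x_0\rangle_V=cs^2\|\Pi_0A^{-1}b\|_V^2+C_1s^4$$

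with $C_1\ge0$ independent of $c$ and $s$. Choose $s$ small, and then $c\ge0$, so that this number equals $\sigma^2\|u_*\|^2_{H^1(0,T)}$.

Write $g\otimes g$ for the operator $x\mapsto\langle x,g\rangle_Vg$, and set $g_0=Dx_0/\langle Dx_0,x_0\rangle_V^{1/2}$. The operator $D-g_0\otimes g_0$ is nonnegative by the Cauchy–Schwarz inequality, and it annihilates $x_0$. Its spectral decomposition therefore has the form $\sum_{i\ge1}g_i\otimes g_i$, with mutually orthogonal $g_i$ of nonincreasing norm and $\langle g_i,x_0\rangle_V=0$.

Let $\phi_i$, $i\ge0$, be the functions $\cos((i+\frac12)\pi t/T)$ normalized in $H^1(0,T)$. They are orthonormal in that space and vanish at $T$. Define

$$p(t)=\sum_{i\ge0}\phi_i(t)\,g_i .$$

Then $\mathcal R_p=D$, $p(T)=0$ and

$$\langle sb,p\rangle_H=\langle x_0,g_0\rangle_V\,\phi_0=\sigma u_*.$$

We check that $p$ is smooth. By the min-max principle, $\|g_i\|_V^2$ is at most the $i$-th eigenvalue of $R$ for $i\ge1$. By (ii) it thus decays faster than any power of $i$. Moreover, $g_i\otimes g_i\le R$ implies that $g_i$ lies in the closed sum of the $Y_n$ and that $\|\Pi_ng_i\|_V^2\le C\rho_n$. Hence

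$$\sup_i\|A^mg_i\|_V\le C\sum_nK_n^m\rho_n^{1/2}<\infty,$$

where we used (ii) and $K_n\ge n+1$. Since $\|A^mg_i\|_V^2\le\|A^{2m}g_i\|_V\|g_i\|_V$, every sequence $\|A^mg_i\|_V$ decays faster than any power of $i$. So $p$ is smooth.

Finally set $z_1=sy+\alpha_1^{-1}(Ap-p_t)$ and $z_2=sy(T)$. Then $(sy,u_*,p)$ solves the optimality system, and $\mathcal R=s^2\mathcal R_y+D=R$. ☐

### 5.2. Optimality of the exponent $\theta_\tau$

Let $T\le\tau<2T$ and $\omega=\arccos\frac\tau{2T}$, so that $\theta_\tau=1-\omega/\pi$. We begin with exponential sums that are bounded on the snapshot window and large near $2T$.

**Lemma 5.2.** *Let $0<\eta<\omega$ and $M>0$, and assume that*

$$T\operatorname{gap}(A)<h_0:=\tfrac16e^{-3\pi/(2\eta)}.$$

*There are $\omega'\in(\omega-\eta,\omega)$ and $C>0$ with the following property. For all large $\kappa$ there is a real sum $f(t)=\sum_{j\in I}c_je^{-\mu_jt}$ with $|I|\le C\kappa$, $M<\mu_j\le C\kappa$ for $j\in I$, and $\sum|c_j|\le Ce^{(\pi/2+\eta)\kappa}$, such that*

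$$\begin{aligned}|f|&\le C&&\text{on }[0,\tau],\\ -C\le f&\le Ce^{\omega'\kappa}&&\text{on }[0,2T],\\ f&\ge C^{-1}e^{\omega'\kappa}&&\text{on }[2T-1/\kappa,2T].\end{aligned}\tag{5.2}$$

*Proof.* Constants in this proof do not depend on $\kappa$. Choose $\delta>0$ so small that $\omega'=\arccos\frac{\tau+2\delta}{2T+2\delta}>\omega-\eta$, and put

$$F(t)=\frac1{(t+2\delta)^2}\cosh\Big(\kappa\arccos\frac{\tau+2\delta}{t+2\delta}\Big).$$

The cosine maps the strip $|\operatorname{Re}\zeta|<\pi/2$ onto the right half-plane with fibres $\{\pm\zeta\}$, and $\cosh\kappa\zeta$ is even. Thus $F$ is holomorphic for $\operatorname{Re}t>-2\delta$, and $|F(t)|\le e^{\pi\kappa/2}|t+2\delta|^{-2}$ there.

On $[0,\tau]$ the arccosine is imaginary. On $[\tau,2T]$ it increases from $0$ to $\omega'$, and it is Lipschitz near $2T$. Hence $F$ satisfies (5.2).

Laplace inversion along $\operatorname{Re}t=-\delta$ gives a real function $\varrho$ with

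$$F(t)=\int_0^\infty\varrho(x)e^{-xt}\,dx\quad(t\ge0),\qquad|\varrho(x)|\le\frac1{2\delta}e^{\pi\kappa/2-\delta x}.$$

Truncating the integral at $x=\pi\kappa/(2\delta)$ changes it by at most $1/(2\delta^2)$.

We now move the frequencies into the spectrum. Let $h=h_0/T$. Choose $M_0>M$ such that every closed interval of length $h$ in $[M_0,\infty)$ contains an eigenvalue. Select eigenvalues

$$\nu_i\in[M_0+2ih,\;M_0+(2i+1)h],\qquad i\ge0.$$

Put $n=\lceil\eta\kappa/3\rceil$. For $x\ge0$ let $i_0=\lceil x/(2h)\rceil$. Interpolate $\nu\mapsto e^{-\nu t}$ by a polynomial at the nodes $\nu_{i_0},\dots,\nu_{i_0+n-1}$, and evaluate it at $M_0+x$. The nodes satisfy

$$0\le\nu_{i_0+i}-(M_0+x)\le3(i+1)h,\qquad|\nu_i-\nu_j|\ge|i-j|\,h.$$

For $0\le t\le2T$ the interpolation error is therefore at most

$$\frac{(2T)^n}{n!}(3h)^nn!=(6h_0)^n\le e^{-\pi\kappa/2}.$$

The absolute values of the Lagrange weights sum to at most

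$$\sum_{i=0}^{n-1}\frac{3^{n-1}n!}{i!\,(n-1-i)!}=n6^{n-1}\le e^{3n}\le Ce^{\eta\kappa}.$$

Integrate the interpolant against $\varrho(x)$ over $0\le x\le\pi\kappa/(2\delta)$. The result is a sum $f$ with the required frequencies and coefficient bound, and $|f(t)-e^{-M_0t}F(t)|\le C$ on $[0,2T]$. Hence $f$ satisfies (5.2) for large $\kappa$. ☐

Next we convert $f$ into a finite-dimensional system in which the removal of one direction makes the term in (4.2) large.

**Proposition 5.3.** *For $\theta\in(\theta_\tau,1)$ there is $h_0>0$, depending only on $\theta$ and $\tau/T$, such that the following holds if $T\operatorname{gap}(A)<h_0$. For every $M\ge2$ there exist*

- *numbers $N\ge M$ and $0<\epsilon<\delta\le N^{-M}$,*
- *a space $E$ spanned by at most $N$ vectors $e_j$ with $M<\mu_j\le N$,*
- *a nonzero hyperplane $W\subset E$ and a vector $b\in E$,*

*such that the response $y$ of $b$ and its Galerkin approximation $y^W$ in $W$ satisfy*

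$$\|b\|_H+\|y\|_{H^1(0,\tau;V)}\le\delta,\qquad\|y-P_Wy\|_{H^1(0,\tau;V)}\le\epsilon,\qquad(y^W-y,y)_Z\ge M\epsilon^{2\theta}.$$

*Here $P_W$ is the $V$-orthogonal projection onto $W$.*

*Proof.* Since $\pi-\omega<\theta\pi$, we can choose $\eta\in(0,\omega)$ with

$$\pi-\omega+5\eta<\theta(\pi+2\eta).\tag{5.3}$$

Take $h_0$ from Lemma 5.2. Fix a pair $(\mu_*,e_*)$ among the $(\mu_j,e_j)$ with $\mu_*>M$, and apply that lemma with $\mu_*$ in place of $M$. Below, $\kappa$ is large and the constants $c,C>0$ do not depend on it.

*Construction.* Define

$$\beta=e^{-(\pi/2+\eta)\kappa},\qquad a=e^{-2\eta\kappa}\beta,$$

$$\tilde b=\sum_{j\in I}\sqrt{a|c_j|}\,e_j,\qquad w=\sum_{j\in I}\operatorname{sgn}(c_j)\sqrt{a|c_j|}\,e_j.$$

Then

$$\langle e^{-tA}\tilde b,w\rangle_H=af(t),\qquad\|\tilde b\|_H^2=\|w\|_H^2\le Ce^{-2\eta\kappa}=Ca/\beta.$$

With $\tilde E=\operatorname{span}\{e_j:j\in I\}$ we set

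$$E=\tilde E\oplus\operatorname{span}\{e_*\},\qquad b=\tilde b+\beta e_*,\qquad W=\{x+\langle x,w\rangle_He_*:x\in\tilde E\}.$$

By (5.1), $\|b\|_H+\|y\|_{H^1(0,\tau;V)}\le Ce^{-\eta\kappa}=:\delta$.

*The projection error.* Write $y=\tilde y+\xi e_*$, where $\tilde y$ is the response of $\tilde b$ and $\xi=\beta\,e^{-\mu_*\cdot}*u_*$. The function $\tilde y+\langle\tilde y,w\rangle_He_*$ takes values in $W$ and differs from $y$ by $(af*u_*-\xi)e_*$. We have $|f|\le C$ on $[0,\tau]$ and $(f*u_*)'=f+f*u_*'$. Therefore

$$\|y-P_Wy\|_{H^1(0,\tau;V)}\le C\beta=:\epsilon.$$

*The Galerkin solution.* Write $y^W=x+\zeta e_*$ with $x(t)\in\tilde E$ and $\zeta=\langle x,w\rangle_H$. Testing with $\psi+\langle\psi,w\rangle_He_*$ for $\psi\in\tilde E$ gives

$$x_t+Ax=u_*\tilde b+gw,\qquad g:=\beta u_*-\zeta'-\mu_*\zeta.$$

Consequently $\zeta=af*u_*+m*g$, where $m(t)=\langle e^{-tA}w,w\rangle_H$. This kernel is positive and decreasing, so $\|m\|_\infty$ and $\|m'\|_{L^1}$ are at most $\|w\|_H^2$. With supremum norms over $[0,T]$ we obtain

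$$\|g-\beta u_*\|_\infty\le C\big(\|\zeta\|_\infty+\|\zeta'\|_\infty\big)\le C\Big(a+\frac a\beta\|g\|_\infty\Big).$$

Since $a/\beta\to0$, it follows that $\|g\|_\infty\le2\beta$, and then that

$$\|g-\beta u_*\|_\infty+\|\zeta\|_\infty\le Ca.$$

*The lower bound.* For $0\le t\le T$,

$$\begin{aligned}\langle y^W(t)-y(t),y(t)\rangle_H&=a\int_0^t\!\!\int_0^tf(2t-r-r')\,g(r)\,u_*(r')\,dr\,dr'+(\zeta(t)-\xi(t))\,\xi(t)\\&=a\beta\,\mathcal I(t)+O\big(a^2e^{\omega'\kappa}+\beta^2\big),\end{aligned}$$

where

$$\mathcal I(t)=\int_0^t\!\!\int_0^tf(2t-r-r')\,u_*(r)\,u_*(r')\,dr\,dr'.$$

Since $u_*\ge0$, (5.2) gives $\mathcal I\ge-C$ on $[0,T]$. If $t\ge T-\frac1{4\kappa}$, the square $0\le r,r'\le\frac1{4\kappa}$ shows that $\mathcal I(t)\ge c\kappa^{-2}e^{\omega'\kappa}-C$. As $\alpha_1>0$, we conclude that for large $\kappa$

$$(y^W-y,y)_Z\ge a\beta e^{\omega'\kappa}\big(c\kappa^{-3}-Ce^{-2\eta\kappa}\big)-C\beta^2\ge e^{-(\pi-\omega+5\eta)\kappa}.$$

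The last step uses $a\beta=e^{-(\pi+4\eta)\kappa}$, $\omega'>\omega-\eta$, and (5.3) with $\theta<1$.

By (5.3) the right-hand side exceeds $M\epsilon^{2\theta}$ for large $\kappa$. With $N=C\kappa$, we also have $N\ge M$ and $\epsilon<\delta\le N^{-M}$ for large $\kappa$. ☐

We now place infinitely many such systems in disjoint parts of the spectrum.

**Theorem 5.4.** *Let $\alpha_1>0$, $\mathcal U_{\sf ad}=\mathcal U$, $y_0=0$, $T\le\tau<2T$ and $\theta>\theta_\tau$. There is $h_0>0$, depending only on $\theta$ and $\tau/T$, with the following property. If $T\operatorname{gap}(A)<h_0$, then there are smooth data $b,z_1,z_2$, with $b$ independent of time, for which Assumption 2.1 holds, all $\Lambda_\ell$ are positive, and*

$$\limsup_{\ell\to\infty}\frac{\|\bar u-\bar u^\ell\|_{\mathcal U}}{\Lambda_\ell^{\theta}}=\infty.$$

*If $\operatorname{gap}(A)=0$, one choice of data works for all $\theta>\theta_\tau$.*

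*Proof.* We may assume $\theta<1$. For the first claim put $\vartheta_n=\theta$. For the second, take $\vartheta_n\in(\theta_\tau,1)$ with $\vartheta_n\to\theta_\tau$.

Apply Proposition 5.3 successively with the exponents $\vartheta_n$ and with

$$M_1=4,\qquad M_n=\max\{4^n,\;2N_{n-1},\;2^{n+4}\epsilon_{n-1}^{-2}\}.$$

We attach the index $n$ to the resulting objects. The spaces $E_n$ are invariant under $A$. They are orthogonal to each other, and to $e_1$ after increasing $M_1$ to $\max\{4,\mu_1\}$, both in $H$ and in $V$.

The vector $b=e_1+\sum b_n$ is smooth, because $\|A^mb_n\|_H\le N_n^{m-M_n}$. Let $Y_{2n-1}=W_n$, let $Y_{2n}$ be its $V$-orthogonal complement in $E_n$, and put

$$\rho_{2n-1}=2^{n+3}\delta_n^2,\qquad\rho_{2n}=2^{n+3}\epsilon_n^2.$$

For $n\ge2$ we have $2^{n+3}N_n\delta_n^2\le2^{n+3}/M_n\le\frac12\epsilon_{n-1}^2$. Hence $\rho_1>\rho_2>\dots$, and

$$\sum_{j>n}2^{j+3}N_j\delta_j^2\le\epsilon_n^2.\tag{5.4}$$

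In condition (i) of Lemma 5.1, the terms of positive index sum to at most $\frac14$. So (i) holds for a sufficiently large $\rho_0>\rho_1$. Condition (ii) holds with $K_0=\max\{1,\mu_1\}$ and $K_{2n-1}=K_{2n}=2N_n$.

The lemma provides a problem with actuator $sb$ and $\bar u=u_*$, so that Assumption 2.1 holds. For suitable ranks $\ell_n$ its POD spaces are

$$V^{\ell_n}=\operatorname{span}\{e_1\}\oplus E_1\oplus\dots\oplus E_{n-1}\oplus W_n .$$

By (5.4), $\Lambda_{\ell_n}\le s^22^{n+4}\epsilon_n^2$.

The Galerkin equations in $V^{\ell_n}$ decouple over the summands, and they are exact on all but the last. Thus

$$-(\mathcal E\bar u,\mathcal S\bar u)_Z=s^2(y_n^{W_n}-y_n,y_n)_Z-s^2\sum_{j>n}(y_j,y_j)_Z\ge s^24^n\epsilon_n^{2\vartheta_n}-C\epsilon_n^2.$$

Now (3.4) and (4.1) with $v=\bar u$ give

$$C\|\bar u-\bar u^{\ell_n}\|_{\mathcal U}\ge(s^24^n-C2^n)\,\epsilon_n^{2\vartheta_n}.$$

On the other hand, $\Lambda_{\ell_n}^{\theta}\le\Lambda_{\ell_n}^{\vartheta_n}\le C2^n\epsilon_n^{2\vartheta_n}$ for large $n$. Both claims follow. ☐

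**Remark 5.5.** Theorem 5.4 applies to the heat equation with homogeneous Dirichlet conditions.

a) Let $\Omega=(0,L)^3$. By the three-square theorem, every integer $8j+3$ with $j\ge0$ is a sum of three odd squares. Hence $\operatorname{gap}(-\Delta)\le8\pi^2/L^2$. For $\tau=T$, every exponent $\theta>2/3$ therefore fails once $T/L^2$ is small enough.

b) Let $\Omega=(0,\pi)^3\times(0,2^{-1/4}\pi)$. The spectrum contains all numbers $8j+3+\sqrt2\,n^2$ with $j\ge0$ and $n\ge1$. By Weyl's equidistribution theorem, the numbers $\sqrt2\,n^2$ are dense modulo $8$, so $\operatorname{gap}(-\Delta)=0$. For every $T$ and $\tau=T$, a single smooth problem on this box satisfies the estimate with exponent $2/3$ and with no larger exponent. ◊

### 5.3. Optimality of the exponent one

The next result covers the window $\tau=2T$ and the second part of Theorem 4.4.

**Proposition 5.6.** *Let $\alpha_1>0$, $\mathcal U_{\sf ad}=\mathcal U$, $y_0=0$ and $T\le\tau\le2T$. For every $A$ there are smooth data, with $b$ independent of time, such that Assumption 2.1 holds and $\|\bar u-\bar u^\ell\|_{\mathcal U}/\Lambda_\ell^\theta\to\infty$ for all $\theta>1$.*

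*Proof.* Let $\beta_j=e^{-j^2-\mu_j}$ and $b=\sum\beta_je_j$. By (5.1), Lemma 5.1 applies with

$$Y_{j-1}=\operatorname{span}\{e_j\},\qquad\rho_{j-1}=2^{j+1}C_0^2\beta_j^2,\qquad K_{j-1}=\max\{j,\mu_j\}.$$

We obtain $V^\ell=\operatorname{span}\{e_1,\dots,e_\ell\}$ and $\Lambda_\ell\le C2^\ell\beta_{\ell+1}^2$.

Since $V^\ell$ is invariant under $A$, the reduced adjoint for the control $\bar u$ is $P\bar p$. Therefore $G^\ell(\bar u)=\langle x,\bar p\rangle_V$ with $x=sA^{-1}Qb$, and

$$\|G^\ell(\bar u)\|^2_{H^1(0,T)}=\langle\mathcal R_{\bar p}x,x\rangle_V\ge\tfrac12\langle\mathcal Rx,x\rangle_V\ge c\,\beta_{\ell+1}^4/\mu_{\ell+1}$$

with some $c>0$.

As $\bar p$ is smooth, the functions $G^\ell(\bar u)$ are bounded in every $H^m(0,T)$. Interpolation between $L^2$ and $H^m$, together with (3.4), yields

$$\|\bar u-\bar u^\ell\|_{\mathcal U}\ge c_m\big(\beta_{\ell+1}^2\mu_{\ell+1}^{-1/2}\big)^{m/(m-1)}.$$

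Choose $m$ with $m/(m-1)<\theta$. The claim follows because $2^\ell$ and $\mu_{\ell+1}$ grow more slowly than any negative power of $\beta_{\ell+1}$. ☐

### 5.4. Nonzero initial states and time-dependent actuators

The framework of [5] admits $y_0\neq0$ and actuators $b=b(t)$. Either feature removes the gain over (1.1).

**Theorem 5.7.** *Let $\alpha_1,\alpha_2>0$, $\mathcal U_{\sf ad}=\mathcal U$ and $\tau=T$. Let $\Gamma:(0,\infty)\to(0,\infty)$ be nondecreasing with $\Gamma(x)=o(\sqrt x)$ as $x\to0$. Consider the two cases*

(i) *$b$ is independent of time and $y_0\ne0$;*

(ii) *$b$ is affine in time and $y_0=0$.*

*For every $A$, and in each case, there are smooth data for which $\bar u\equiv1$, $\bar p$ is smooth, and for all $\ell\ge2$ we have $y_0\in V^\ell$ and*

$$\|\bar u-\bar u^\ell\|_{\mathcal U}\ge\ell\,\Gamma(\Lambda_\ell).$$

*Proof.* Let $\psi_1$ be smooth, with $\|\psi_1\|_V=1$ and nonzero components in infinitely many eigenspaces. The vectors $\psi_1,A^{-1}\psi_1,A^{-2}\psi_1,\dots$ are linearly independent. Orthonormalize them in $V$ to obtain $\psi_1,\psi_2,\dots$. As in the Lanczos process, the matrix

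$$\mathsf M_{ij}=\langle\psi_i,\psi_j\rangle_H=\langle A^{-1}\psi_i,\psi_j\rangle_V$$

is tridiagonal with $\mathsf M_{i,i+1}\ne0$. In the two cases we choose, respectively,

$$\begin{aligned}&\text{(i)}&b&=A\psi_1,&\bar y(t)&=\psi_1,&p_0&=\sigma\psi_1+\psi_2;\\&\text{(ii)}&b(t)&=\psi_1+tA\psi_1,&\bar y(t)&=t\psi_1,&p_0&=\sigma\psi_2/\mathsf M_{12}.\end{aligned}$$

Then $\bar y$ solves (2.1) with $u\equiv1$ and $y_0=\bar y(0)$.

Let $\chi_n$ be $\sin(2\pi nt/T)$ normalized in $H^1(0,T)$, and set

$$\bar p=p_0+\sum_{n\ge3}r_n\chi_n\psi_n,\qquad0<r_{n+1}\le r_n/2.$$

This function is smooth if the $r_n$ decrease fast enough, and $\langle b,\bar p\rangle_H\equiv\sigma$. Defining $z_1,z_2$ by (2.2) therefore makes $\bar u\equiv1$ optimal.

The operator $\mathcal R$ is the sum of $\sum_{n\ge3}r_n^2\,\psi_n\otimes\psi_n$ and a fixed positive definite operator on $\operatorname{span}\{\psi_1,\psi_2\}$. If $r_3$ is small, then for $\ell\ge2$

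$$V^\ell=\operatorname{span}\{\psi_1,\dots,\psi_\ell\},\qquad\Lambda_\ell\le2r_{\ell+1}^2.$$

The reduced state for $\bar u$ is $\bar y$ itself. Write the corresponding adjoint error as $p^\ell-\bar p=\sum_ix_i(t)\psi_i$. Then

$$(\mathsf Mx)_i'=x_i\quad(i\le\ell),\qquad x_{\ell+1}=-r_{\ell+1}\chi_{\ell+1},\qquad x(T)=0.\tag{5.5}$$

Moreover, $-G^\ell(\bar u)$ equals $x_1$ in case (i). In case (ii) it equals $(\mathsf Mx)_1+tx_1=(t(\mathsf Mx)_1)'$.

Suppose that $G^\ell(\bar u)=0$. In both cases this forces $x_1=0$. Since $\mathsf M$ is tridiagonal with nonzero off-diagonal entries, (5.5) then gives $x_2=0,\dots,x_{\ell+1}=0$ in turn, which is a contradiction.

Among the $r_n$, only $r_{\ell+1}$ enters the system for $x_1,\dots,x_{\ell+1}$, and it does so linearly. The Hessian $\mathcal H^\ell$ does not depend on the $r_n$. By (3.4),

$$\|\bar u-\bar u^\ell\|_{\mathcal U}=d_\ell\,r_{\ell+1}$$

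with $d_\ell>0$ independent of the sequence $(r_n)$. It remains to choose each $r_{\ell+1}$ so small that, in addition, $\ell\,\Gamma(2r_{\ell+1}^2)\le d_\ell r_{\ell+1}$. ☐

**Remark 5.8.** All examples use $\alpha_1>0$. Theorem 4.4 also holds for a purely terminal cost, but we have not shown that its exponent is optimal in that subclass. Boundary actuators $b\in V'\setminus H$ are not covered by Theorem 4.4. ◊
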